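\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\tilde{B}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{On the Necessity of Differential Privacy Composition Across Separate Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an individual contributes to many databases, a composition theorem adds up the privacy losses of their releases. How much of this price is really necessary? We answer this question for $k$ curators who hold one count each, share no secrets, and interact arbitrarily in public. We prove a composition theorem that, after one random rounding, charges every message only for its squared local sensitivity. Our main result is its converse. For every task and every downward closed constraint on database membership, every $(\eps,\delta)$-differentially private protocol with $\eps\le1$ can be replaced by one whose privacy follows from this theorem. The replacement loses logarithmic factors in the database size, a factor $4$ in accuracy, a factor $O(1/\eps)$ in $\delta$, and a little success probability. For constant accuracy it needs only noisy threshold comparisons. As an application, suppose that an individual is in at most $m$ databases and that $0<\delta\le\eps/(20k)$. Estimating the $r$-th largest frequency, $r\le(k+1)/2$, to within $1/4$ then requires databases of size $\tilde\Theta(\min\{\sqrt m,r^{1/4}\}/\eps)$. A maximum of pairwise minima requires the full price of composition, $\tilde\Theta(\sqrt m/\eps)$. A single trusted curator needs only size $O(1/\eps)$ for either statistic.
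\end{abstract}

\begin{IEEEkeywords}
differential privacy, composition, databases, sparse vector technique, lower bounds
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Differential privacy (DP) \cite{dmns} limits what a data release reveals about any one individual. Larger analyses are built from small releases by composition: $k$ mechanisms that are $\eps_0$-DP have a joint guarantee of about $\eps_0\sqrt{k\ln(1/\delta)}$ \cite{drv}. The factor $\sqrt k$ arises even if each mechanism runs on a different database, because one individual may have contributed to all of them.

Hartmann, Bindschaedler and West \cite{hbw} asked what can be saved by taking the databases into account. Their generalized composition experiment (GCE) has one membership bit per database. It shows that only $m$ mechanisms have to be composed if an individual can be in at most $m$ databases. Other savings come from querying few databases, or from the sparse vector technique \cite{svt}. All of these are sufficient conditions for privacy. They leave open whether the owners of the databases could do much better with a protocol of an entirely different kind.

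In this paper we determine, up to logarithmic factors, what any protocol can save when each database is summarized by a count and all communication is public. We do not require the individual messages to be private. Only the transcript as a whole has to be.

\xhdr{Example}
We continue the hospital example of \cite{hbw}. Each of $k$ hospitals knows how many of its patients had a complication, and a patient can have visited up to $m$ hospitals. An agency wants a single number, the median complication rate. If it could pool the data, one Laplace mechanism would suffice. If the hospitals keep their data and publish noisy counts, the noise grows like $\sqrt m$. We show that public interaction reduces this factor to $\min\{\sqrt m,k^{1/4}\}$, up to logarithms, and no further. For the largest rate, the factor can be removed up to logarithms. For deciding whether some town has two hospitals with high rates, it cannot be reduced at all.

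\subsection{Summary of Contributions}
\begin{itemize}
\item In Sec.~\ref{sec:main} we prove a composition theorem that charges a query only for its sensitivity near the actual count (Thm.~\ref{thm:sound}).
\item We prove that this theorem is complete (Thm.~\ref{thm:complete}, Cor.~\ref{cor:round}). For every task and membership constraint, it certifies a protocol that matches the best protocol up to logarithmic factors and small changes of the parameters. For constant accuracy, noisy threshold comparisons suffice.
\item We give two applications in Sec.~\ref{sec:app}; see Table~\ref{tab}.
\begin{itemize}
\item We determine the database size needed for order statistics and for a maximum of pairwise minima, for every membership bound $m$.
\item For pure and concentrated DP without membership constraints, we characterize all min--max formulas by their randomized query complexity. This part relies on \cite{bb,pp}.
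\end{itemize}
\end{itemize}

\begin{table}[t]
\centering
\caption{Database size needed for error $1/4$, up to logarithmic factors, for $m=k$, $\eps=\rho=1$ and $0<\delta\le1/(20k)$.}
\label{tab}
\begin{tabular}{l|c|ccc}
 & One trusted & \multicolumn{3}{c}{Separate curators}\\
Statistic & curator & $(\eps,\delta)$-DP & $\rho$-zCDP & $\eps$-DP\\ \hline
Maximum & $1$ & $1$ & $\sqrt k$ & $k$\\
Median & $1$ & $k^{1/4}$ & $\sqrt k$ & $k$\\
Max--min & $1$ & $\sqrt k$ & $\sqrt k$ & $k$
\end{tabular}
\end{table}

\section{Background \& Related Work}
\subsection{Background}
Two distributions $P,Q$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. Unless stated otherwise, $k\ge2$, $0<\eps\le1$ and $0<\delta\le1/e$. The letter $C$ denotes absolute constants, and $\tilde\Theta$ hides powers of $\ln k$ and $\ln(1/\delta)$.

Following \cite{hbw}, a vector $b\in\{0,1\}^k$ lists the databases to which an individual contributes, and a \emph{membership constraint} $\B\subseteq\{0,1\}^k$ lists the possible vectors. We identify $b$ with its support. We assume that $\B$ is closed under taking subsets, since a member of a database need not add to its count. The main example is $\B_m=\{b:|b|\le m\}$.

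\begin{definition}[Protocol]
Curator $i$ holds a count $x_i\in\{0,\dots,n\}$ and private coins that are independent of all other coins. The \emph{transcript} starts with public coins. In each of a bounded number of rounds, the transcript determines a curator, who appends one bit computed from its count, its coins and the transcript. The output is a function of the transcript. Let $P_x$ be the law of the transcript. The protocol is \emph{$(\eps,\delta)$-DP with respect to $\B$} if $P_x$ and $P_{x+b}$ are $(\eps,\delta)$-close whenever $b\in\B$ and $x,x+b\in\{0,\dots,n\}^k$.
\end{definition}

By averaging, this is hypothesis DP \cite{hbw} for the hypothesis ``in no database'' against all distributions on $\B$. The adversary is computationally unbounded. We exclude secret channels and cryptography, with which the curators could emulate a trusted party.

Since the private coins are independent, the density of a transcript $\tau$, or of a prefix, factorizes:
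\begin{equation}
P_x(\tau)=\prod_{i=1}^k f_i(\tau,x_i). \label{eq:rect}
\end{equation}
Here $f_i(\tau,x_i)$ is the probability that all messages of curator $i$ agree with $\tau$. In particular, independent inputs stay independent given the transcript. Sums over transcripts include an average over the public coins.

We call $n$ the \emph{size} and $x/n$ the vector of \emph{frequencies}. A \emph{task} assigns a set of correct outputs to each $\xi\in[0,1]^k$. An output is \emph{$\alpha$-accurate} for $\xi$ if it is correct for some $\xi'$ with $\|\xi-\xi'\|_\infty\le\alpha$. A protocol is $\alpha$-accurate with probability $p$ if, for every $x$, its output is $\alpha$-accurate for $x/n$ with probability at least $p$. Selection, ranking and the estimation of statistics all have this form.

\subsection{Related work}
\xhdr{Composition theorems}
The optimal composition theorems \cite{kov,mv} give the best guarantee that follows from the parameters of the composed mechanisms. They say nothing about other protocols for the same task. Fingerprinting codes \cite{buv} show that $\sqrt k$ is necessary for releasing all $k$ frequencies. That bound holds even for a trusted curator, so it cannot apply to a single statistic of low sensitivity.

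\xhdr{Data-dependent accounting}
The sparse vector technique \cite{svt}, its two-threshold version \cite{bsu} and target charging \cite{cl} pay only for certain answers. Smooth sensitivity \cite{nrs} adapts the noise to the neighborhood of the data, and privacy filters \cite{rruv,fz} handle adaptively chosen parameters. Thm.~\ref{thm:sound} builds on these ideas and is closest to \cite{cl}. We know of no earlier converse to such techniques that covers all protocols and tasks.

\xhdr{Distributed protocols}
There are many lower bounds for local and two-party DP \cite{bno,mmprtv,dr,jmnr}. They also start from (\ref{eq:rect}), and McGregor et al.\ \cite{mmprtv} relate privacy to information cost. In these models an individual's record is held by one party. For us, one individual changes the inputs of many parties at once. Our proofs borrow the slow transmission of bits from \cite{bbcr}, the cut-and-paste argument from \cite{bjks}, and the orthogonality argument from \cite{os}.

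\xhdr{Noisy queries}
Ben-David and Blais \cite{bb} introduced the query model in which reading a bit with bias $\gamma$ costs $\gamma^2$. Pednekar and Podder \cite{pp} showed that it saves at most a logarithmic factor for Boolean functions. Our comparisons are a variant in which the cost is paid only near the threshold. Only Thm.~\ref{thm:pure} uses results from these two papers.

\section{Limitations of Worst-Case Composition}
\label{sec:limits}
The bound of \cite{hbw} charges each database in $b$ for the worst case of its mechanism. The following examples, with $m=k$, show that the resulting factor $\sqrt k$ can be far from the cost of the task.

\subsection{Examples}
\xhdr{Example 1}
To estimate the mean, every curator publishes its count with Gaussian noise of order $\sqrt{k\ln(1/\delta)}/\eps$. The noise averages out, and $k$ disappears from the error. Many weak releases can thus be cheap.

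\xhdr{Example 2}
To test whether some count is large, the curators compare their noisy counts with a threshold one after another, and stop at the first positive answer. A count far below the threshold gives an answer that hardly depends on any individual. A count near the threshold ends the protocol with constant probability. Many strong releases can thus be cheap too, if few of them are close calls.

\xhdr{Example 3}
For the median, neither idea suffices by itself. Half of the counts may be low and half high, so that nearly all must be read. Among them, many may lie near any chosen threshold. To find the true cost, we need an accounting rule that covers both examples, and a proof that it misses nothing.

\section{A Complete Composition Theorem}
\label{sec:main}
We first define a query model that makes no reference to privacy. Fix an integer \emph{resolution} $J\ge1$. Each database has a \emph{level} $s_i\in\Z$. It stands for the frequency $\clip(s_i/J)$, where $\clip$ is the projection onto $[0,1]$.

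\begin{definition}[Query algorithm]
A \emph{query} consists of an index $i$ and a function $\phi:\Z\to[-\frac12,\frac12]$. Its answer is a fresh random sign with mean $\phi(s_i)$. It is a \emph{comparison} with $j$ if, for some $\gamma$, $\phi(s)=\gamma$ for $s\ge j$ and $\phi(s)=-\gamma$ for $s<j$. A \emph{query algorithm} is randomized and asks a bounded number of adaptive queries. It is $\alpha$-accurate with probability $p$ if, for every $s\in\Z^k$, its output is $\alpha$-accurate for $\clip(s/J)$ with probability at least $p$.
\end{definition}

\begin{definition}[Local cost]
\label{def:cost}
Given a \emph{cell} $c\in\Z^k$, draw the $s_i$ independently and uniformly from $\{c_i-1,c_i\}$ and run the algorithm. The \emph{load} of database $i$ is
\[
\ell_i=\min\Big\{1,\sum_{\text{queries }(i,\phi)}\big(\phi(c_i)-\phi(c_i-1)\big)^2\Big\}.
\]
The \emph{charge} of $b$ is $\sum_{i\in b}\ell_i$. The algorithm has \emph{local cost} $(S,\delta)$ if, for every cell and every $b\in\B$, the charge exceeds $S$ with probability at most $\delta$.
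\end{definition}

The square accounts for Example 1. Example 2 is covered because a comparison with $j$ is free unless $j=c_i$. Alg.~\ref{alg} turns a query algorithm into a protocol.

\begin{algorithm}
\caption{$\mathrm{RoundAndRun}(\A,J,n,\beta)$}
\label{alg}
\begin{algorithmic}[1]
\For{each curator $i$, in private}
\State Draw Laplace noise $\nu_i$ with scale $1/\ln(k/\beta)$
\State $c_i\gets\lceil Jx_i/n+\nu_i\rceil$
\State Draw $s_i$ uniformly from $\{c_i-1,c_i\}$
\EndFor
\State Run $\A$ in public; curator $i$ answers the queries to $s_i$
\State \Return the output of $\A$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local composition]
\label{thm:sound}
Let $\A$ have resolution $J$ and local cost $(S,\delta)$ with $S\ge1$. Let $0<\beta\le1/e$ and
\[
n\ge 26\,\frac{J\sqrt S}{\eps}\,\ln(k/\beta)\sqrt{\ln(1/\delta)}.
\]
Then Alg.~\ref{alg} is $(\eps,2\delta)$-DP with respect to $\B$. If $\A$ is $\alpha$-accurate with probability $p$, then Alg.~\ref{alg} is $(\alpha+2/J)$-accurate with probability $p-\beta$.
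\end{theorem}

The proof is in Appendix~\ref{app:sound}. Under $\B_m$ every algorithm has local cost $(m,0)$, which recovers the factor $\sqrt m$ obtained from \cite{hbw}, up to a logarithm.

\subsection{Relating Arbitrary Protocols and Local Composition}
Thm.~\ref{thm:sound} says that size about $J\sqrt S/\eps$ is sufficient. Our main result says that it is necessary.

\begin{theorem}[Converse]
\label{thm:complete}
Let $\Pi$ be any protocol of size $n$ that is $(\eps,\delta)$-DP with respect to $\B$, and let $1\le J\le n$. There is a query algorithm $\A$ of resolution $J$ with the following properties.
\begin{enumerate}
\item[(i)] For every $s$, the output of $\A$ is within total variation distance $\delta$ of the output of $\Pi$ on a random $x$ with $\|x/n-\clip(s/J)\|_\infty\le1/J$. Here $x_i=0$ if $s_i<0$, and $x_i=n$ if $s_i\ge J$. Every query is constant on each of these two ranges.
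\item[(ii)] $\A$ has local cost
\[
\Big(C\big((\eps n/J)^2+\ln(1/\delta)\big),\ C\delta/\eps\Big).
\]
For every cell and every $b\in\B$, the expected charge is at most $C((\eps n/J)^2+1+k\delta/\eps)$.
\item[(iii)] $\A$ can be made to ask only comparisons. This multiplies the charge by at most $4(J+1)^2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
By (\ref{eq:rect}), the privacy loss of a transcript is a sum of one term per database. DP bounds this sum for every subset of $b$. Taking a random subset shows that the sum of squares is bounded too. This only concerns changes of about $1/\eps$ records per database. Group privacy cannot extend it to a whole level, since $\delta$ would grow exponentially. We instead draw each count uniformly from its cell. A Poincar\'e-type inequality for the posterior then converts the bound on small changes into a bound on what is learned about the levels. Finally, a martingale argument bounds the loads by what is learned. The full proof is in Appendix~\ref{app:complete}.
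\end{proof}

\begin{corollary}
\label{cor:round}
Let a protocol of size $n$ be $(\eps,\delta)$-DP with respect to $\B$ and $\alpha$-accurate with probability $p$ for some task. Suppose that $J=\lceil1/\alpha\rceil\le n$, that $\delta/\eps$ is at most a small absolute constant, and that $0<\beta\le1/e$. Then Thm.~\ref{thm:sound} certifies that an instance of Alg.~\ref{alg} of size
\[
O\Big(\Big(n+\frac J\eps\sqrt{\ln(1/\delta)}\Big)\ln(k/\beta)\sqrt{\ln(1/\delta)}\Big)
\]
is $(\eps,C\delta/\eps)$-DP and $4\alpha$-accurate with probability $p-\delta-\beta$. At $J$ times this size, comparisons suffice.
\end{corollary}

\begin{proof}
Apply Thm.~\ref{thm:sound} to the algorithm of Thm.~\ref{thm:complete}. The accuracy is $\alpha+3/J\le4\alpha$.
\end{proof}

The additive term $J/\eps$ is the size that the Laplace mechanism needs for a single frequency. Apart from it and the stated changes of parameters, the best private protocol for a task is found by minimizing local cost.

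\section{Applications}
\label{sec:app}
A non-constant monotone function $f:\{0,1\}^k\to\{0,1\}$ defines the \emph{min--max formula}
\[
F_f(\xi)=\max_{z:f(z)=1}\ \min_{i:z_i=1}\xi_i .
\]
An output in $[0,1]$ is $\alpha$-accurate for the task of computing $F_f$ exactly if its additive error is at most $\alpha$. We write $n^*(F)$ for the least size at which a private protocol estimates $F(x/n)$ to within $1/4$ with probability $0.9$ for every $x$. Since $F_f(x/n)$ has sensitivity at most $1/n$, a trusted curator needs only $n=O(1/\eps)$.

\subsection{Tight Bounds under Membership Constraints}
\xhdr{Motivation}
We return to the questions of the hospital example. Let $F_r(\xi)$ be the $r$-th largest entry of $\xi$. For even $k$, let
\[
G(\xi)=\max_{j\le k/2}\min\{\xi_{2j-1},\xi_{2j}\}.
\]

\begin{theorem}
\label{thm:rates}
Let $1\le m\le k$, $1\le r\le(k+1)/2$ and $0<\delta\le\eps/(20k)$. Under $(\eps,\delta)$-DP with respect to $\B_m$,
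\begin{gather*}
\frac1C\le\frac{\eps\, n^*(F_r)}{\min\{\sqrt m,r^{1/4}\}}\le C\ln k\,\ln(1/\delta),\\
\frac1C\le\frac{\eps\, n^*(G)}{\sqrt m}\le C\ln k\,\sqrt{\ln(1/\delta)}.
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. Larger $r$ follow by replacing $x_i$ with $n-x_i$. The exponent $1/4$ has a simple explanation. If $N$ counts are near the threshold, a rank error of order $N$ is harmless. It then suffices to sample a fraction $\min\{1,r/N^2\}$ of the databases. This meets $\min\{N,r/N\}\le\sqrt r$ close calls, and composition takes another square root.

The bound for $G$ shows that the factor $\sqrt m$ obtained from \cite{hbw} cannot be improved by any protocol, even when only one number is released.

\subsection{Pure and Concentrated DP}
\xhdr{Motivation}
The savings above use $\delta>0$. Under the stricter notions of pure DP and $\rho$-zCDP \cite{bs}, the only saving for min--max formulas is to query fewer databases. Recall that $\rho$-zCDP bounds the R\'enyi divergence of each order $a>1$ between $P_x$ and $P_{x+b}$, in both directions, by $a\rho$. Let $R(f)$ be the number of bits that a randomized decision tree must read to compute $f$ with error $1/3$.

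\begin{theorem}
\label{thm:pure}
Let $\B=\{0,1\}^k$, $0<\rho\le1$, and let $f$ be monotone and non-constant. Under $\eps$-DP, $n^*(F_f)$ is within a factor $C\ln k$ of $R(f)/\eps$. Under $\rho$-zCDP, it is within a factor $C\sqrt{\ln k}$ of $\sqrt{R(f)/\rho}$.
\end{theorem}

\begin{proof}
For the upper bounds, each curator adds Laplace or Gaussian noise to its frequency and publishes the result when first asked. For $j=1,\dots,7$, run a decision tree for $f$ with error $1/200$ on the bits that indicate whether the noisy frequencies are at least $j/8$. Output the number of accepting trees divided by $8$. There are $O(R(f))$ releases. With the noise calibrated by composition, at the stated sizes all $k$ noise values are at most $1/8$ in absolute value with probability $0.95$. The error is then at most $1/4$ with probability $0.9$.

For the lower bounds, let $\mathrm{noisyR}(f)$ be the least worst-case expected cost of computing $f$ with error $1/3$ when reading a bit with bias $\gamma$ costs $\gamma^2$. We use two known results. First, given distributions $Q_0,Q_1$ and such access to a bit $z$, one can sample from $Q_z$ at an expected cost of at most a constant times their squared Hellinger distance \cite[Sec.~4]{bb}. Second, $R(f)=O(\mathrm{noisyR}(f)\ln(k+1))$ \cite{pp}.

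On the inputs $nz$, $z\in\{0,1\}^k$, the protocol computes $f(z)$. The inputs $nz$ and $n(\vec1-z)$ are at most $2n$ neighboring steps apart. By group privacy \cite{bs}, the KL divergence of their transcripts is at most $2n\eps$, respectively $4n^2\rho$. These inputs differ at every curator. By the chain rule, the divergence is therefore the expected sum, on input $nz$, of the KL divergences between the two possible laws of each message. KL divergence dominates squared Hellinger distance. Simulating the messages one by one thus gives $\mathrm{noisyR}(f)=O(n\eps)$, respectively $O(n^2\rho)$.
\end{proof}

The three statistics in Table~\ref{tab} have an input with at least $k/2$ sensitive bits, so $R(f)=\Theta(k)$ for each of them.

\section{Conclusions}
The GCE shows that the relationship between databases can reduce the cost of composition. We have determined how far such reductions can go for separate curators who communicate in public. Up to logarithmic factors and small changes of the parameters, every private protocol is matched by one that rounds its counts once and then pays for squared local sensitivities. The resulting price depends strongly on the task. It is negligible for the maximum, $k^{1/4}$ for the median, and the full $\sqrt k$ for a maximum of minima. Our characterization assumes one count per curator and no shared secrets. Richer databases and limited shared secrets remain open.

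\appendices

\section{Proof of Thm.~\ref{thm:sound}}
\label{app:sound}
Put $L=\ln(k/\beta)\ge1$ and $\eta=JL/n$. By assumption,
\begin{equation}
\eta\le\frac{\eps}{26\sqrt{S\ln(1/\delta)}}\le\frac1{26}. \label{eq:eta}
\end{equation}
With probability at least $1-\beta$, all $|\nu_i|\le1$. Then $|s_i-Jx_i/n|\le2$ for all $i$, which gives the accuracy. For privacy, fix $x$ and $x'=x\pm b$ with $b\in\B$.

\xhdr{Coupling the cells}
Fix $i\in b$. Let $\psi$ be the density of $Y=Jx_i/n+\nu_i$, and let $p(j)=\Pr_x(c_i=j)$. Since $\ln\psi$ is $L$-Lipschitz,
\[
p(j)=\int_{j-1}^j\psi\ge\frac{1-e^{-L}}{L}\max\{\psi(j-1),\psi(j)\}.
\]
We have $\Pr_x(s_i\ge j)=\frac12\Pr(Y>j)+\frac12\Pr(Y>j-1)$. Passing to $x'$ shifts $Y$ by $\pm J/n$. This changes $\Pr(Y>y)$ by at most $(J/n)e^\eta\psi(y)$. Hence
\[
t(j)=\frac{\Pr_{x'}(s_i\ge j)-\Pr_x(s_i\ge j)}{p(j)}
\]
satisfies $|t(j)|\le\eta e^\eta/(1-e^{-L})\le2\eta$.

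Now draw $c_i$ from $p$, and set $s_i=c_i$ with probability $\frac12+t(c_i)$ and $s_i=c_i-1$ otherwise. The probability of $s_i\ge j$ is $\Pr_x(s_i\ge j)+p(j)t(j)$, so $s_i$ has its law under $x'$. We may therefore assume that $c$ has the same law under both inputs. Given $c$, the levels are independent. Under $x$ they are uniform in their cells. Under $x'$ their log-odds are at most $9\eta$ in absolute value for $i\in b$, and zero otherwise.

\xhdr{The loss of one step}
We add $c$ to the start of the transcript. We also add $s_i$ just before the first query that would take the sum in Def.~\ref{def:cost} above $1$. It suffices to prove privacy of this longer transcript.

Before $s_i$ is added, let $\theta$ be the posterior log-odds of $s_i=c_i$. Both inputs have the same likelihoods given $s$. So the two values of $\theta$ differ by at most $9\eta$, and they agree if $i\notin b$. A query with $\Delta=\phi(c_i)-\phi(c_i-1)$ returns the sign $y$ with probability
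\[
\frac12\Big(1+y\Big(\phi(c_i-1)+\frac{\Delta}{1+e^{-\theta}}\Big)\Big)\ge\frac14 .
\]
The logarithm of this probability is $|\Delta|$-Lipschitz in $\theta$. The privacy loss of the step is thus at most $9\eta|\Delta|$ in absolute value. Adding $s_i$ has loss at most $9\eta$ in absolute value, and later queries to $i$ have loss zero.

Let $Z_t$ be the loss of step $t$ and $e_t$ the bound just derived. Then $\sum_te_t^2\le162\eta^2\sum_{i\in b}\ell_i$. By (\ref{eq:eta}), under $x$ this is at most $V=\eps^2/(4\ln(1/\delta))$, except with probability $\delta$.

\xhdr{Summing the losses}
A step with $|Z_t|\le e_t$ satisfies $\E[e^{\lambda Z_t}\mid\text{past}]\le e^{\lambda(\lambda+1)e_t^2/2}$ for all $\lambda>0$ \cite[Prop.~3.3]{bs}. Since $e_t$ is determined by the past,
\[
\E_x\exp\Big(\lambda\sum_tZ_t-\frac{\lambda(\lambda+1)}2\sum_te_t^2\Big)\le1 .
\]
Take $\lambda=2\ln(1/\delta)/\eps\ge1$. By Markov's inequality,
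\[
\Pr\nolimits_x\Big(\sum_tZ_t>\eps\Big)\le\delta+e^{-\lambda\eps+\lambda^2V}=2\delta .
\]
So $P_x(E)\le e^\eps P_{x'}(E)+2\delta$ for all $E$. The roles of $x$ and $x'$ can be exchanged. \qed

\section{Proof of Thm.~\ref{thm:complete}}
\label{app:complete}
We start with a converse to advanced composition. It uses only (\ref{eq:rect}) and holds for arbitrary databases.

\begin{lemma}
\label{lem:squares}
Fix inputs $x,x'$ and a set $b$ of curators. For $b'\subseteq b$, let $x^{b'}$ agree with $x'$ on $b'$ and with $x$ elsewhere. Suppose that $P_x$ and $P_{x^{b'}}$ are $(\eps,\delta)$-close for all $b'\subseteq b$, where $0<\eps\le1$ and $\delta\ge0$. Put $\lambda_i(\tau)=\ln(f_i(\tau,x_i')/f_i(\tau,x_i))$. Then
\[
P_x\Big(\sum_{i\in b}\lambda_i^2\ge64\eps^2\Big)\le\frac{72\delta}\eps .
\]
\end{lemma}

\begin{proof}
By (\ref{eq:rect}), $W=\sum_{i\in b'}\lambda_i$ equals $\ln(P_{x^{b'}}/P_x)$. Closeness, applied to the events $W<-2\eps$ and $W>2\eps$, gives
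\[
P_x(|W|>2\eps)\le\frac{\delta}{1-e^{-\eps}}+\frac{\delta}{e^{2\eps}-e^\eps}\le\frac{3\delta}\eps .
\]
Fix a transcript with $\sum_i\lambda_i^2\ge64\eps^2$ and choose $b'\subseteq b$ uniformly. It suffices to show that $|W|>2\eps$ with probability at least $1/24$. This is clear if some $\lambda_i=-\infty$. Otherwise $2W=\sum_i\lambda_i+Z$, where $Z=\sum_i\pm\lambda_i$ has independent uniform signs. Since $\E Z^4\le3(\E Z^2)^2$, the Paley--Zygmund inequality gives $\Pr(Z^2\ge32\eps^2)\ge1/12$. In this event, at least one of $Z$ and $-Z$ yields $|W|>2\eps$. The claim follows because $Z$ is symmetric.
\end{proof}

\xhdr{A grid of counts}
Put $g=\lfloor1/\eps\rfloor$ and $D=\lceil n/(Jg)\rceil\le1+2\eps n/J$. For $a\in\Z$, let $X(a)$ be the projection of $\lfloor an/(JD)\rfloor$ onto $\{0,\dots,n\}$. Then $0\le X(a+1)-X(a)\le g$. We regard $\Pi$ as a protocol with input $a\in\Z^k$, run on the counts $X(a_i)$.

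Let $b\in\B$. Since $\B$ is closed under subsets, the counts for $a$ and $a+b$ are joined by at most $g$ neighboring steps. By group privacy, their transcripts are $(1,2\delta/\eps)$-close.

\xhdr{Slow transmission}
Put $\kappa=1/(4(J+1))$. Instead of posting a sign $y$, a curator now posts $N$ independent signs with mean $\kappa y$, and everyone continues with their majority. Choose an odd $N$ so large that all messages are decoded correctly with probability at least $1-\delta/4$.

The new transcript is within distance $\delta/4$ of a post-processing of the old one. Hence its laws on $a$ and $a\pm b$ are $(1,3\delta/\eps)$-close. The law of the output changes by at most $\delta/4$. Every posted sign has conditional mean in $[-\kappa,\kappa]$. From now on, $f_i(\tau,a_i)>0$ denotes the factors (\ref{eq:rect}) of this protocol.

\xhdr{The algorithm}
Given levels $s$, draw each $a_i$ independently and uniformly from the block $\{s_iD,\dots,s_iD+D-1\}$. The law of the transcript is again a product, with one factor for each $s_i$. So if curator $i$ speaks after a given prefix, the mean of its sign is $\phi(s_i)$, for a function $\phi:\Z\to[-\kappa,\kappa]$ that is determined by the prefix. The algorithm $\A$ asks the query $(i,\phi)$ and appends the answer. It reproduces the law of the transcript exactly. Claim (i) follows from the definition of $X$ and from $J\le n$.

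\xhdr{What the transcript reveals about the levels}
Fix a cell $c$ and $b\in\B$. The $a_i$ are now independent, and each is uniform on $2D$ consecutive integers. For $i\in b$ define
\begin{gather*}
\lambda_i^\pm(a)=\ln\frac{f_i(\tau,a\pm1)}{f_i(\tau,a)},\\
Y_i=\min\{1,\lambda_i^+(a_i)^2\}+\min\{1,\lambda_i^-(a_i)^2\}.
\end{gather*}
Apply Lemma~\ref{lem:squares} with parameters $(1,3\delta/\eps)$, for each value of the input and for both signs. This gives $\Pr(\sum_{i\in b}Y_i\ge128)\le432\delta/\eps$.

Given $\tau$, the $Y_i$ are independent and lie in $[0,2]$. Let $\mu(\tau)$ be the conditional mean of their sum. The conditional variance is at most $2\mu$. If $\mu\ge256$, Chebyshev's inequality shows that the sum is at least $128$ with conditional probability at least $1/2$. Therefore
\begin{equation}
\Pr(\mu\ge256)\le864\,\delta/\eps. \label{eq:mu}
\end{equation}

Let $\sigma_i=1$ if $s_i=c_i$ and $\sigma_i=-1$ otherwise. Let $u_i=\E[\sigma_i\mid\tau]$, and let $w(a)\propto f_i(\tau,a)$ be the posterior of $a_i$. Then $u_i$ is the sum of $w(a+D)-w(a)$ over the lower block. In the following sums, $a$ and $a+1$ both range over the $2D$ possible values:
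\begin{align*}
|u_i|&\le D\sum_a|w(a+1)-w(a)|\\
&\le D\sum_a\big(w(a)+w(a+1)\big)\min\{1,|\lambda_i^+(a)|\}.
\end{align*}
The weights $w(a)+w(a+1)$ sum to at most $2$, and $\lambda_i^-(a+1)=-\lambda_i^+(a)$. Cauchy--Schwarz thus gives $u_i^2\le2D^2\,\E[Y_i\mid\tau]$. For $U=\sum_{i\in b}u_i^2\le k$, we obtain from (\ref{eq:mu})
\begin{equation}
\begin{split}
\Pr(U>512D^2)&\le864\,\delta/\eps,\\
\E U&\le512D^2+864\,k\delta/\eps .
\end{split}\label{eq:U}
\end{equation}

\xhdr{From posteriors to loads}
We now follow $u_i$ along the prefixes of the transcript. It is a martingale that starts at $0$ and moves only when $i$ is queried. Consider a query $(i,\phi)$ with $i\in b$, and put $\Delta=\phi(c_i)-\phi(c_i-1)$. Its answer $y$ has conditional covariance $(1-u_i^2)\Delta/2$ with $\sigma_i$. Since $y$ is binary, the increment of $u_i$ has conditional variance
\begin{equation}
v=\frac{(1-u_i^2)^2\Delta^2}{4\Var(y)}. \label{eq:v}
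\end{equation}
In particular, $v\ge\Delta^2/8$ if $|u_i|\le1/2$.

Let $A$ be the sum of these variances over all queries to $b$. Define $\tilde U$ like $U$, but freeze each $u_i$ when $|u_i|$ first exceeds $1/2$. The load of a database that is never frozen is at most $8$ times its share of $A$. Each other database has load at most $1$ and adds more than $1/4$ to $\tilde U$. Hence
\begin{equation}
\sum_{i\in b}\ell_i\le8A+4\tilde U. \label{eq:charge}
\end{equation}
We have $\E\tilde U\le\E A=\E U$. Together with (\ref{eq:U}), this bounds the expected charge as claimed.

For the tail, let $d$ be the increment of $u_i^2$ in one step. Then $|d|\le1$, and conditionally on the past, $\E d=v$ and $\E d^2\le4v$. So $\E e^{\theta d}\le e^{(\theta+4\theta^2)v}$ for $|\theta|\le1$. We take $\theta=-1/8$, and for the frozen process $\theta=1/8$, and obtain
\[
\E e^{A/16-U/8}\le1,\qquad\E e^{\tilde U/8-3A/16}\le1 .
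\]
With probability at least $1-2\delta$, both $A\le2U+16\ln(1/\delta)$ and $\tilde U\le\frac32A+8\ln(1/\delta)$ hold. With (\ref{eq:U}) and (\ref{eq:charge}), this proves (ii).

\xhdr{Comparisons}
Consider a query $(i,\phi)$ of $\A$. Put $\Delta_j=\phi(j)-\phi(j-1)$ and $\bar\phi=(\phi(-1)+\phi(J))/2$. Let $\chi_j(s)$ be $1$ for $s\ge j$ and $-1$ otherwise. Then
\[
\phi(s)=\bar\phi+\frac12\sum_{j=0}^J\Delta_j\chi_j(s).
\]
With probability $1/2$, return a sign with mean $2\bar\phi$ without asking anything. Otherwise choose $j\in\{0,\dots,J\}$ uniformly and return the answer to the comparison $(J+1)\Delta_j\chi_j$. This is a valid query because $(J+1)|\Delta_j|\le2(J+1)\kappa=1/2$. The result has mean $\phi(s_i)$. In the sum of Def.~\ref{def:cost}, the term $\Delta_{c_i}^2$ is replaced by at most $4(J+1)^2\Delta_{c_i}^2$. This proves (iii). \qed

\section{Proof of Thm.~\ref{thm:rates}}
\label{app:rates}
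\subsection{Upper bounds}
We apply Thm.~\ref{thm:sound} with $J=12$, $\beta=0.05$ and $\delta_0=\delta/2$ in place of $\delta$. It suffices to give query algorithms with error $1/12$ and success probability $0.95$.

By repetition we can make all comparisons exact, except with total probability $\min\{\delta_0/2,0.01\}$. Since loads are capped at $1$, the charge is at most the number of $i\in b$ that are compared with $c_i$. Comparing every database with $1,\dots,J$ reveals $\clip(s/J)$ at charge at most $m$. This gives the bounds with $\sqrt m$.

For $F_r$ we also run the following test for each $j=1,\dots,J$. Put $h=\lceil1000\sqrt r\rceil$. Give the databases independent uniform times in $[0,1]$. In this order, compare each database with $j$ and $j+1$. Stop once $h$ databases with $s_i=j$ have been found.

Let $M=|\{i:s_i>j\}|$ and $N=|\{i:s_i=j\}|$. If $N<h$, the test sees all databases and accepts exactly if $M\ge r$. Otherwise let $T$ be the stopping time, and let $M'$ be the number of databases with $s_i>j$ seen so far. The test accepts if $M'\ge rT-h/4$.

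Given $T$, we have $M'\sim\Bin(M,T)$. We use Chebyshev's inequality three times. If $M\ge r$, then $M'$ dominates $\Bin(r,T)$, so the test rejects with probability at most $4r/h^2$. Next,
\[
\Pr(NT<h/2)=\Pr\big(\Bin(N,\tfrac h{2N})\ge h\big)\le2/h .
\]
If $M+N<r$ and $NT\ge h/2$, then $MT\le rT-h/2$, so the test accepts with probability at most $4r/h^2$.

Let $s^*$ be the $r$-th largest level. With probability at least $0.95$, all tests with $j<s^*$ accept and all tests with $j>s^*$ reject. The fraction of accepting tests is then within $1/J$ of $\clip(s^*/J)$.

Test $j$ puts load only on databases with $c_i\in\{j,j+1\}$. Each of them has $s_i=j$ with probability $1/2$, independently of the others and of the order. By Hoeffding's inequality, the test examines at most $\lceil4h+8\ln(24/\delta_0)\rceil$ of them, except with probability $\delta_0/24$. The local cost is thus $(C(\sqrt r+\ln(1/\delta)),\delta_0)$. This gives the bound with $r^{1/4}$.

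\subsection{Lower bounds}
Write $H^2(P,Q)=\frac12\sum(\sqrt P-\sqrt Q)^2$. Then $H$ is a metric, total variation distance is at most $\sqrt2H$, and
\begin{equation}
H^2(P,Q)\le\sum\frac{(P-Q)^2}{2(P+Q)}\le2H^2(P,Q). \label{eq:lecam}
\end{equation}

\begin{lemma}
\label{lem:load}
Run a query algorithm with $s_i$ uniform on $\{j-1,j\}$ and independent of the other levels. Let $Q_{j-1},Q_j$ be the laws of its transcript given the two values of $s_i$, and let $\ell_i$ be the load for $c_i=j$. Then $H^2(Q_{j-1},Q_j)\le2\,\E\ell_i$.
\end{lemma}

\begin{proof}
Define $u_i$ as in Appendix~\ref{app:complete}. The middle term of (\ref{eq:lecam}) equals $\E u_i^2$, which is the expected sum of the variances (\ref{eq:v}). Each of them is at most $\Delta^2/3$, since $\Var(y)\ge3/4$. The queries before the one that takes $\sum\Delta^2$ above $1$ thus contribute at most $\E\ell_i/3$. If such a query occurs, then $\ell_i=1$. From that query on, the conditional expected contribution is at most $1$, because $u_i^2\le1$.
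\end{proof}

Fix a private protocol of size $n$ for $F_r$ or $G$. In both cases there are two inputs that differ in only one count and have values $0$ and $1$. If $\eps n\le1$, group privacy would give $0.9\le0.1e+2\delta/\eps$, which is false. So $\eps n>1$.

Apply Thm.~\ref{thm:complete} with $J=1$, and let $\A$ accept if its estimate exceeds $1/2$. For every cell and every $b\in\B_m$, the expected charge is at most $\bar S=C\eps^2n^2$. We use four values of $c_i$. A database with $c_i=-1$ is \emph{low}: it acts as level $-1$ and has count $0$. One with $c_i=2$ is \emph{high}: it acts as level $1$ and has count $n$. Neither carries load. A database with $c_i\in\{0,1\}$ is \emph{borderline}.

\xhdr{Order statistics}
Put $K=2r-1$ and $w=2/\sqrt K$. Since $\eps n>1$, we may assume $K\ge400$, so that $w\le1/10$. Make all but the first $K$ databases low. For $|t|\le2w$, draw the first $K$ cells independently: $0$ and $1$ have probability $w/2$ each, high has probability $\frac{1-w}2+t$, and low has probability $\frac{1-w}2-t$.

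Let $\pi(t)$ be the probability that $\A$ accepts. For $t=2w$, Chebyshev's inequality shows that at least $r$ databases are high with probability at least $15/16$. Then $F_r=1$. Symmetrically, for $t=-2w$ we have $F_r=0$ with probability at least $15/16$. The algorithm errs with probability at most $0.1+\delta$, so $\pi(2w)-\pi(-2w)\ge1/2$. Fix $t$ with $\pi'(t)\ge1/(8w)$.

Let $Q$ be the law of the transcript for this $t$. Let $Q^i_s$ be the same law with the level of database $i$ set to $s$. Put $\zeta_i=(Q^i_1-Q^i_{-1})/Q$. Then
\[
\pi'(t)=\E_Q\Big[\mathbf 1_{\text{accept}}\sum_{i\le K}\zeta_i\Big].
\]
For $i\ne j$, the product structure shows that $Q\zeta_i\zeta_j$ is the alternating sum of the four laws with $s_i,s_j\in\{-1,1\}$. Hence $\E_Q\zeta_i\zeta_j=0$, and Cauchy--Schwarz gives
\[
\sum_{i\le K}\E_Q\zeta_i^2\ge\frac1{64w^2}.
\]
High and low each have probability at least $1/4$, so $Q\ge(Q^i_1+Q^i_{-1})/4$. By (\ref{eq:lecam}), the triangle inequality and Lemma~\ref{lem:load},
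\begin{align*}
\E_Q\zeta_i^2&\le16H^2(Q^i_{-1},Q^i_1)\\
&\le32H^2(Q^i_{-1},Q^i_0)+32H^2(Q^i_0,Q^i_1)\\
&\le64\,\E[\ell_i\mid c_i=0]+64\,\E[\ell_i\mid c_i=1]\\
&=\frac{128}{w}\,\E\ell_i .
\end{align*}
Thus $\sum_i\E\ell_i\ge\sqrt K/2^{14}$.

Given the cell, if $N$ databases are borderline, they are covered by at most $1+N/m$ sets from $\B_m$. Since $\E N=2\sqrt K$, we get $\sum_i\E\ell_i\le(1+2\sqrt K/m)\bar S$. It follows that $\bar S=\Omega(\min\{m,\sqrt r\})$, as required.

\xhdr{The maximum of minima}
Use $m'=\min\{m,k/2\}\ge m/2$ of the pairs, and make all other databases low. In each of these pairs independently, make a uniformly random member low, and give the other member cell $0$ or $1$ uniformly. The borderline databases always form a set in $\B_m$.

Fix one of the pairs. Let $Q_{s,s'}$ be the law of the transcript when its levels are set to $(s,s')$ and the other pairs remain random. We have $G=1$ under $Q_{1,1}$ and $G=0$ under $Q_{-1,-1}$. So these laws have total variation distance at least $1/2$, and $H^2\ge1/8$. The product structure gives $Q_{1,1}Q_{-1,-1}=Q_{1,-1}Q_{-1,1}$ pointwise. Hence also $H^2(Q_{1,-1},Q_{-1,1})\ge1/8$.

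Consider the path
\[
(1,-1),\ (0,-1),\ (-1,-1),\ (-1,0),\ (-1,1).
\]
By the triangle inequality, the values of $H^2$ on its four edges sum to at least $1/32$. These edges correspond to the four equally likely cells of the pair. By Lemma~\ref{lem:load}, the expected load of the pair is at least $1/256$. Summing over the pairs gives $\bar S\ge m'/256$, so $n=\Omega(\sqrt m/\eps)$. \qed

\end{document}
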